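# Regret Independent of the Drift in Time-Varying Online LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

For online LQR with an unknown, time-varying system, $\tilde O(\sqrt T)$ regret against piecewise-linear policies is known when the system moves by $O(1/T)$ per step. We ask whether the learner has to pay for the motion of the system at all, or only for the motion of the comparator. We show that only the comparator matters, even when the system moves by $\Theta(1/\log^4 T)$ per step. One polynomial-time algorithm has regret $\tilde O(\sqrt{ST})$ against every strongly stable piecewise-linear policy with $S$ pieces, for all $S$ and all breakpoints at once. The bound does not involve the variation of the system, which may be almost linear in $T$. The key step adds one coordinate to the gain, after which the non-convex LQR cost extends to a strongly convex function.

## 1 Introduction

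Y. Zhang [1] showed that a preconditioned policy gradient method has $\tilde O(\sqrt T)$ regret on an unknown linear system that moves by $C/T$ per step. The comparator is piecewise linear, and its number of pieces is set by $C$, so that every piece admits a stabilizing gain. Thus one parameter measures both how much the system moves and how much the comparator moves.

These quantities can be far apart. A system may wander through a fixed region for the whole horizon while one gain stabilizes it throughout. The learner then cannot afford to know the system. With $\sqrt T$ regret it can buy an accurate estimate about once every $\sqrt T$ steps, and the system may be completely different a few steps later. Nor can it simply learn an average system, because the cost is nonlinear in the system and non-convex in the gain.

We prove that the drift is nevertheless free, up to a speed of order $1/\log^4T$. Our learner holds a gain and one extra number. The number sets the probability of abandoning the gain for a short block, identifying the current system, and playing its optimal controller. This fallback is too expensive to use constantly. However, the cost can be non-convex only where the gain is far from optimal, and there the fallback is profitable. With the right probability, the profit covers the non-convexity. The problem then becomes online strongly convex optimization with paid gradient queries.

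## 2 Related Works

**Online LQR.** For a fixed unknown system, $\tilde O(\sqrt T)$ regret is attainable efficiently [2, 3] and is optimal [4]. Fazel et al. [5] proved global convergence of policy gradient, and we use their cost-difference identity. The semidefinite relaxation of [6] also convexifies LQR, but its feasible set depends on the system. Our lifted domain does not.

**Unknown time-varying systems.** Luo, Gupta and Kolar [7] assume that a sequence of stabilizing controllers is supplied. They obtain the optimal dynamic regret $\tilde O(V_T^{2/5}T^{3/5})$ for total system variation $V_T$, and $\tilde O(\sqrt{ST})$ when the *system* has $S$ constant pieces. At our drift, the first bound is $T/\mathrm{polylog}\,T$ at best and the second does not apply.

Minasyan et al. [8] allow arbitrary variation and adversarial disturbances. Their efficient algorithm pays a variability term that can be linear in $T$. Their algorithm for state feedback is inefficient, has a nonparametric rate, and needs every candidate gain to be stabilizing. Our query model is close to their costly oracle.

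**Online learning.** An option to abstain can substitute for curvature [9, 10], and our fallback plays that role. M. Zhang [11] recently obtained $\tilde O(\sqrt{ST})$ switching regret for multi-armed bandits with unknown $S$, by accumulating observable credit from subroutines on dyadic intervals. Algorithm 4 is a version of that idea for paid gradient queries, built from the logarithmic-regret methods of [12]. Our corollary uses the unbiased random comparators of Wang et al. [13]. The main new ingredient here is the reduction in Sections 5 and 7.2.

## 3 Background

**Online LQR with time-varying systems.** The state $x_t\in\mathbb R^d$ and action $u_t\in\mathbb R^k$ satisfy
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_1=0.$$
The cost is $c(x,u)=x^\top Qx+u^\top Ru$. The learner knows $Q,R$ and sees the states. The systems $\Theta_t=(A_t,B_t)$ are unknown and are fixed before play begins.

**Frozen systems.** For $\Theta=(A,B)$ and $M=A+BK$, let
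$$J_\Theta(K)=\operatorname{Tr}P,\qquad P=\sum_{j\ge0}(M^\top)^j(Q+K^\top RK)M^j,$$
with $J_\Theta(K)=\infty$ if $M$ is unstable. This is the steady-state cost under unit noise. Its minimizer and minimum are $K^*_\Theta$ and $J^*_\Theta$.

**Definition 3.1 (Strong stability).** A gain $K$ is $(\kappa,\gamma)$-strongly stable for $(A,B)$ if $\|K\|_2\le\kappa$ and $A+BK=UM'U^{-1}$ with $\|M'\|_2\le1-\gamma$ and $\|U\|_2,\|U^{-1}\|_2\le\kappa$.

**Additional notations.** Unmarked norms are Euclidean or Frobenius. The *relevant constants* are $d,k,D,\kappa,\gamma,\alpha,\beta,\sigma_w$ below, and their inverses. We write $\mathrm{poly}$ for a polynomial in them. The symbol $\tilde O$ hides such polynomials and powers of $\log T$.

## 4 Main Result

**Assumptions.** The learner knows the relevant constants. Apart from the drift bound, our assumptions are those of [1].

1. **Drift:** $\|\Theta_t\|\le D$ and $\|\Theta_{t+1}-\Theta_t\|\le\delta$.
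2. **Stabilizability:** every $\Theta_t$ has a $(\kappa,\gamma)$-strongly stable gain.
3. **Disturbances:** the $w_t$ are independent $N(0,\sigma_w^2I)$.
4. **Costs:** $\alpha I\preceq Q\preceq\beta I$ and $\alpha I\preceq R\preceq\beta I$.
5. **Initialization:** the learner has a gain $K_0$ that is $(\kappa,\gamma)$-strongly stable for $\Theta_1$.

A *comparator* is a deterministic sequence $K^\circ_1,\dots,K^\circ_T$ with $K_t^\circ$ being $(\kappa,\gamma)$-strongly stable for $\Theta_t$. It plays $u_t^\circ=K_t^\circ x_t^\circ$. It has $S$ pieces if it changes $S-1$ times.

**Theorem (Main).** *There are polynomials $T_{\min},p_0$ in the relevant constants such that the following holds whenever $T\ge T_{\min}$ and*
$$\delta\le\frac1{p_0\log^4T}.$$
*For Algorithm 1 there is an event $\mathcal E$ of probability at least $1-T^{-10}$ such that, for every $S$ and every comparator with $S$ pieces,*
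$$\mathrm{Reg}:=\mathbb E\Big[\sum_{t=1}^Tc(x_t,u_t)\,\Big|\,\mathcal E\Big]-\mathbb E\sum_{t=1}^Tc(x_t^\circ,u_t^\circ)\le\tilde O\big(\sqrt{ST}\big).$$

**Corollary.** *The same algorithm has $\mathrm{Reg}\le\tilde O(\sqrt T+\mathcal P^{2/5}T^{3/5})$ against every comparator, where $\mathcal P=\sum_t\|K^\circ_{t+1}-K^\circ_t\|$.*

**Remarks.**

- After adjusting $\kappa$ and $\gamma$, the case $S=O(1)$ contains the comparators of [1]. The tolerated drift grows by a factor $\tilde\Omega(T)$, and the breakpoints are arbitrary.
- The rate $\sqrt T$ is necessary even without drift [4]. Our two bounds have the exponents that are optimal in [7], with the comparator's motion replacing the system's.
- The event $\mathcal E$ excludes unusually large noise and inaccurate regressions. We do not bound the cost outside it.
- The algorithm runs in polynomial time. We treat Lyapunov equations, Riccati equations and convex programs in $dk+1$ variables as solved exactly.

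Rescale so that $\alpha=\sigma_w=1$, and put $\nu=4d\beta\kappa^6/\gamma\geq4$. Summing the series for $P$ shows that strongly stable gains have cost at most $\nu/2$. Also $J_\Theta(K)\ge\max\{1,\|K\|^2\}$.

## 5 A Strongly Convex Lift of the Cost

The inequality behind [1] resembles strong convexity in a norm given by the comparator's state covariance. That norm moves with the system, and the proof compensates by keeping the step size above the drift. We obtain strong convexity in a fixed Euclidean norm.

Cut time into $N$ blocks of even length $L$. We assume $T=NL$, since padding the last block changes our bounds by $\tilde O(1)$. Let $\bar\Theta_n$ be the first system in block $n$, and write $J_n=J_{\bar\Theta_n}$ and $J_n^*=J^*_{\bar\Theta_n}$.

Replacing true costs by frozen costs may lose order $\delta T$, so we use true costs. For $n\ge2$, let $f_n(K)$ be the expected average cost over block $n$ when $K$ is started from state zero at the midpoint of block $n-1$. From state $x$ instead, the expected total cost of block $n$ is
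$$Lf_n(K)+(\text{cost in block }n\text{ of the noiseless trajectory from }x).\tag{1}$$
If $K$ is started later, (1) bounds the expected cost of the steps it plays in block $n$, because fewer disturbances enter.

**Lemma 5.1.** *There is a polynomial $\Lambda\ge2$ with the following property. Suppose $\|\Theta\|\le D+1$ and $J_\Theta(K)\le10\nu$. Let $\mathcal B$ be the ball of radius $1/\Lambda$ about $(\Theta,K)$.*

*(a) Any product of $j$ closed-loop matrices from $\mathcal B$ has operator norm at most $\Lambda e^{-j/\Lambda}$.*

*(b) On $\mathcal B$, $J$ and its derivatives up to order three are bounded by $\Lambda$. So are those of the expected cost at any step of a run from state zero, as a function of the run's sequence of systems and gains in $\mathcal B$, with the maximum norm on sequences.*

*(c) If all systems in blocks $n-1,n$ are within $\epsilon'\le1/\Lambda$ of $\Theta$, then $f_n-J_\Theta$ and its first two derivatives at $K$ are bounded by $\Lambda(\epsilon'+e^{-L/\Lambda})$.*

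*Proof.* Let $a=10\nu$. Then $I\preceq P\preceq aI$ and $M^\top PM\preceq(1-1/a)P$. Hence every matrix within $1/(4a^{3/2})$ of $M$ contracts the norm $\sqrt{x^\top Px}$ by a factor $1-1/(4a)$. This gives (a).

Both costs in (b) are sums over $j$ of terms $\operatorname{Tr}[(Q+K'^\top RK')\Pi_j\Pi_j^\top]$, where $\Pi_j$ is a product as in (a). By the product rule, such a term and its first three derivatives are at most $\mathrm{poly}\cdot(j+1)^3e^{-j/\mathrm{poly}}$. Summing gives (b). For (c), apply the mean value theorem to the terms with $j<L/2$ and use the same bound on the tails. ∎

**The lifted domain.** Define
$$\mathcal Y=\{y=(K,z):\|K\|^2\le z\le\nu\},\qquad V(y)=z-\|K\|^2.$$
This set is convex. Ordinary gains correspond to the paraboloid $V=0$.

Fix a model $\Theta$ with $\|\Theta\|\le D+1$ and $J^*_\Theta\le\nu$, and drop the subscript. We build two minorants of $J$.

For the first, fix a smooth cutoff with values in $[0,1]$ that equals $1$ on $[0,5\nu]$ and $0$ on $[6\nu,\infty]$. Let $\chi(K)$ be its value at $J(K)$. By Lemma 5.1 the set $\{J\le6\nu\}$ is closed. So $\chi$ and $\chi J$, extended by zero, are smooth on all gains, with polynomially bounded first and second derivatives. Enlarge $\Lambda$ to bound these as well.

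The second minorant is convex. The cost-difference identity of [5] states that
$$J(K)-J^*=\operatorname{Tr}\big[\Sigma_K(K-K^*)^\top(R+B^\top P^*B)(K-K^*)\big],$$
where $\Sigma_K\succeq I$ is the steady-state covariance and $P^*$ is the matrix $P$ of $K^*$. Therefore
$$J(K)\ge J^*+\|K-K^*\|^2.\tag{2}$$
In particular $\nabla^2J(K^*)\succeq2I$. By Lemma 5.1(b), the function $\varphi(K)=J(K)-J^*-\frac12\|K-K^*\|^2$ is convex on the ball of radius $1/\Lambda$ about $K^*$. Put
$$\bar\varphi(K)=\min_{\|K'-K^*\|\le1/\Lambda}\Big\{\varphi(K')+\frac{\|K-K'\|}{2\Lambda}\Big\},\qquad \underline J(K)=J^*+\bar\varphi(K)+\tfrac12\|K-K^*\|^2.$$
The function $\bar\varphi$ is convex and nonnegative. We have $\underline J\le J$ everywhere: inside the ball take $K'=K$, and outside take $K'=K^*$ and use (2). Moreover $\underline J(K)=J(K)$ when $\|K-K^*\|\le r:=1/(2\Lambda^2)$, because there $\|\nabla\varphi(K)\|\le1/(2\Lambda)$.

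Set
$$C=2\Lambda/r^2,\qquad\eta=1/(8C),\qquad\zeta=1/(48\nu),\qquad p(y)=\min\{1,CV(y)\}.$$
The number $p(y)$ will be the probability of using the fallback. The lifted cost is
$$G_\Theta(y)=\max\big\{\chi(K)J(K)-\Lambda V,\ \ \underline J(K)+V/4\big\}+\zeta(z^2-\|K\|^4),$$
$$F_{n,\Theta}(y)=G_\Theta(y)+\psi(K),\qquad\psi=\chi\cdot(f_n-J).$$
The part $G_\Theta$ is computed from the model. The small correction $\psi$ removes the model's error on the paraboloid.

**Lemma 5.2 (Lifting lemma).** *For every sufficiently small $\epsilon=1/\mathrm{poly}$, the following holds. Suppose that $\Theta$ and all systems in blocks $n-1,n$ are within $\epsilon$ of $\bar\Theta_n$, and that $e^{-L/\Lambda}\le\epsilon$. Then $F=F_{n,\Theta}$ satisfies, for $y=(K,z)\in\mathcal Y$:*

*(i) $F$ is $\zeta$-strongly convex on $\mathcal Y$, and $0\le F\le\mathrm{poly}$.*

*(ii) If $J_n(K)\le4\nu$, then $F(K,\|K\|^2)=f_n(K)$ and*
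$$F(y)\ge(1-p(y))f_n(K)+p(y)(J_n^*+\eta).$$

*(iii) If $J_n(K)>2\nu$, then $F(y)\ge J_n^*+\eta$.*

*Proof.* By Lemma 5.1, for small $\epsilon$ we have $|\psi|\le\eta/2$ and $\|\nabla^2\psi\|_2\le\zeta$ everywhere. We also have $|J-J_n|\le\eta/2$ wherever either is at most $10\nu$. So it suffices to prove the inequalities with $J^*+3\eta/2$ in place of $J_n^*+\eta$.

(i) Each branch of the maximum stays convex after subtracting $\frac14\|K\|^2$. The Hessian of $\|K\|^4$ is at most $12\nu I$ on $\mathcal Y$, so $\frac14\|K\|^2+\zeta(z^2-\|K\|^4)$ is $2\zeta$-strongly convex. Adding $\psi$ leaves $\zeta$. The second branch gives $F\ge J^*-\eta/2\ge0$, and every term is polynomially bounded.

(ii) Here $\chi(K)=1$. At $V=0$ the maximum equals $J(K)$, so $F=f_n(K)$. For the inequality there are three cases.

- If $p=1$, then $V/4\ge2\eta$, and the second branch gives $F\ge J^*+3\eta/2$.
- If $p<1$ and $\|K-K^*\|\le r$, the second branch gives $F\ge f_n+V/4=(1-p)f_n+p(f_n+2\eta)$. Now use $f_n\ge J^*-\eta/2$.
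- If $p<1$ and $\|K-K^*\|>r$, the first branch gives $F\ge f_n-\Lambda V=(1-p)f_n+p(f_n-r^2/2)$. Now use $f_n\ge J^*+r^2-\eta/2$, from (2), and $r^2/2\ge2\eta$.

(iii) If $\|K-K^*\|\le r$, then $J_n(K)\le J_n^*+\eta+\Lambda r<2\nu$. Hence $\|K-K^*\|>r$, and the second branch gives $F\ge J^*+r^2/2-\eta/2$. ∎

## 6 Algorithm

We fix the parameters in the following order, taking each polynomial large enough. First choose $\epsilon\le\eta/(16\Lambda)$ as in Lemma 5.2. Then set
$$\epsilon_1=\frac{\epsilon}{4d(d+k)},\qquad\epsilon_0=\frac{\epsilon_1}{4d(d+k)},\qquad H=\mathrm{poly}\cdot\log^2T,\qquad L=\mathrm{poly}\cdot H\log^2T.$$
Finally choose $p_0$ so that $\delta\le\epsilon/(6L)$.

An online learner, Algorithm 4, runs one round per block and outputs $y_n=(K_n,z_n)\in\mathcal Y$. It occasionally makes *requests*. Some requests are *served* as gradient queries, at most one per round and never in adjacent rounds. A round without a query needs no feedback, so it can be simulated in advance.

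Call block $n$ *quiet* if $1<n<N$, rounds $n-1,n,n+1$ contain no request, and $y_n=y_{n-1}$. This is determined by the learner's internal randomness and the answers from rounds up to $n-2$.

**Algorithm 1: Controller.** In each block $n$ not already taken by a query, follow the first case that applies.

1. *Query.* If round $n+1$ has a query, answer it with Algorithm 3 in blocks $n,n+1$.
2. *Plain.* Suppose the block is quiet, the model from block $n-1$ assigns $K_n$ a cost at most $3\nu$, and an independent coin of bias $1-p(y_n)$ lands heads. Play $u_t=K_nx_t$. Regress $x_{t+1}$ on $x_t$ over the first $H$ steps. The fitted closed-loop matrix is this block's model.
3. *Fallback.* Run Algorithm 2 to get a model $\hat\Theta$. Play $K^*_{\hat\Theta}$ for the rest of the block.

The test in case 2 is well defined, because a quiet block follows either a fallback block or a plain block with the same gain.

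**Algorithm 2: Reset.** Let $K$ be the gain last played, initially $K_0$. Repeat $\lceil20\log_2T\rceil$ times:

1. Play $u_t=Kx_t+\xi_t$, with $\xi_t\sim N(0,I)$, for $H$ steps. Regress $x_{t+1}$ on $(x_t,\xi_t)$ to get $(\hat M,\hat B)$.
2. Obtain $\hat\Theta$ from $(\hat M-\hat BK,\hat B)$ by adding independent uniform $[-\epsilon_1,\epsilon_1]$ noise to each entry.
3. Set $K=K^*_{\hat\Theta}$, if it exists, and play $u_t=Kx_t$ for $H$ steps.

Return $\hat\Theta$ and the current state. A reset takes at most $L/2$ steps.

**Algorithm 3: Query at $y=(K,z)$ in round $n$.**

1. Reset at the start of block $n-1$. Let $J,\chi,G$ refer to the returned $\hat\Theta$, and compute $g\in\partial G(y)$.
2. If $J(K)>6\nu$, play $K^*_{\hat\Theta}$ through block $n$ and return $g$.
3. Otherwise draw $s$ uniformly from $\{1,2\}$. Play $u_t=Kx_t+\xi_t$, with $\xi_t\sim N(0,sI)$, through block $n$. Let $\bar c$ be the average cost in block $n$. Put $\hat f=4\bar c$ if $s=1$, and $\hat f=-2\bar c$ if $s=2$.
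4. Summing over all steps played in step 3, return
$$\hat g=g+\Big(\chi(K)\,\hat f\,s^{-1}\sum_t\xi_tx_t^\top+\hat f\,\nabla\chi(K)-\nabla(\chi J)(K),\ \ 0\Big).$$

Answers are clipped to norm $g_{\max}=\tilde O(1)$.

For the last algorithm, rescale so that $\mathcal Y$ has diameter at most $1$ and $g_{\max}+1$ becomes $1$. The strong convexity constant becomes some $\mu\le1$ with $1/\mu=\tilde O(1)$. Given a price $\Phi\ge1$ per request, set
$$\ell=1+\lceil\log_2N\rceil,\qquad\omega=\mu/(40N^2),\qquad\Gamma_0=\ell(\Phi+5+4\ell)/8.$$

**Algorithm 4: Online learner.** Draw fair bits $\sigma_1,\dots,\sigma_N$. Round $n\ge2$ is *open* if $(\sigma_{n-1},\sigma_n)=(0,1)$. Level $j\in\{1,\dots,\ell\}$ cuts the rounds into intervals of length $2^{\ell-j}$, the last possibly shorter. Each level has an account $W$, initially $\sqrt N$, and acts as follows.

- *At the start of an interval,* set $\bar m=\lceil N/W\rceil$ and draw $m$ uniformly from $\{1,\dots,\bar m\}$. Set $e=0\in\mathcal Y$, $\lambda=0$ and $Z=0$. Give the values $0,\frac12,1$ the weights $1-2\omega,\omega,\omega$.
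- *In each round,* receive the output $v$ of level $j-1$ and output $(1-\lambda)v+\lambda e$. Level 1 receives $0$, and level $\ell$ outputs $y_n$. Make a request with probability $1/m$. It is served if the round is open and no level before $j$ makes a request.
- *When served,* do one of the following, each with probability $\frac12$.
  - Query $e$. If this is the interval's $i$-th query of this kind, replace $e$ by the projection of $e-2\hat g/(\mu i)$ onto $\mathcal Y$.
  - Query a uniform point of the segment $[e,v]$, and define
  $$h(\lambda')=\lambda'\langle\hat g,v-e\rangle+\tfrac\mu2\lambda'(1-\lambda')\|v-e\|^2.$$
  Add $h(\lambda)$ to $Z$. Multiply the weight of each $\lambda'\in\{0,\frac12,1\}$ by $\exp(\mu h(\lambda')/4)$, and set $\lambda$ to the weighted mean.
- *At the end of an interval,* add $m$ to $W$ if $Z\ge\Gamma_0$.

## 7 Analysis

**Proof overview.** We first show that every gain played is stable. We then show that a reset forgets its starting point. This makes the queries behave like unbiased gradients of strongly convex functions fixed in advance, which Algorithm 4 requires. Finally, Lemma 5.2 converts regret on these functions into regret in control.

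### 7.1 Maintaining stability

A *phase* is the stretch covered by one instruction to play a gain. It lasts between $H$ and $2L$ steps. It starts *regularly* if its gain has cost at most $8\nu$ on its first system and its first state has norm at most $X=\mathrm{poly}\sqrt{\log T}$.

A *failure* is a noise vector $w_t$ or $\xi_t$ of norm above $\mathrm{poly}\sqrt{\log T}$, or a regression estimate more than $\epsilon_0$ from its target. The target is the phase's first system in a reset, and its first closed-loop matrix in a plain block. Let $\mathcal E$ be the event that no failure occurs.

**Lemma 7.1.** *Given a regular start, a phase contains a failure with probability at most $T^{-20}$. Until the first failure, every phase starts regularly, every step costs at most $\mathrm{poly}\cdot\log T$, and every model is within $\epsilon$ of all systems within $3L$ steps of its data. In particular, $\Pr(\mathcal E)\ge1-T^{-19}$.*

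*Proof.* Consider a regular phase. While the noise bounds hold, Lemma 5.1(a) bounds the state after $j$ steps by
$$\Lambda e^{-j/\Lambda}X+2\Lambda^2\max_t\|w_t+B_t\xi_t\|.$$
Take $X$ to be twice the bound on the second term. Then each step costs at most $\mathrm{poly}\cdot\log T$, and the last state has norm at most $X$.

In a reset, $x_{t+1}=\Psi_t\phi_t+w_t$ with $\phi_t=(x_t,\xi_t)$ and $\Psi_t=(A_t+B_tK,B_t)$. After the first step, $\phi_t=a_t+\varepsilon_t$, where $\varepsilon_t=(w_{t-1},\xi_t)$ is standard Gaussian and $a_t$ is determined before $\varepsilon_t$.

Stop the sums $\sum a_t\varepsilon_t^\top$ and $\sum w_t\phi_t^\top$ when a noise bound first fails. Their entries are martingales with conditionally Gaussian increments of variance at most $\mathrm{poly}\cdot\log T$. Outside probability $T^{-20}$, the noise bounds hold, both sums are at most $\mathrm{poly}\sqrt H\log T$, and $\sum\varepsilon_t\varepsilon_t^\top\succeq\frac34HI$. Then $\sum\phi_t\phi_t^\top\succeq\frac12HI$. If $\Psi$ is the phase's first $\Psi_t$, the regression error is
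$$\Big\|\sum_t\big(w_t+(\Psi_t-\Psi)\phi_t\big)\phi_t^\top\Big(\sum_t\phi_t\phi_t^\top\Big)^{-1}\Big\|\le\mathrm{poly}\cdot\log T\,(H^{-1/2}+H\delta).$$
By our choice of $H$ and $L$, the resulting estimate is $\epsilon_0$-accurate.

The argument for a plain block is the same without $\xi_t$. For analysis, identify its fit $\hat M$ with the model $(\hat M-BK,B)$, where $B$ is the block's first true input matrix. This model assigns $K$ the same cost.

The added uniform noise contributes at most $\epsilon/4$ to a model's error, and $3L$ steps of drift contribute at most $\epsilon/2$. Every gain other than $K_0$ has cost at most $6\nu$ on a model whose data is less than $3L$ steps old. By Lemma 5.1(b), the next phase starts regularly. Induction finishes the proof. ∎

### 7.2 Gradient estimation

**Lemma 7.2.** *Two resets in the same block, from any two regular starts, have output laws within $T^{-18}$ in total variation.*

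*Proof.* Couple them one repetition at a time, and suppose neither has failed. The two estimates differ by at most $2\epsilon_0$ in each entry. So the perturbed models can be made equal with probability at least $1-d(d+k)\epsilon_0/\epsilon_1=3/4$.

Both runs then play the same gain for $H$ steps. Their final states are Gaussian, with a common covariance $\succeq I$ and means at distance at most $2X\Lambda e^{-H/\Lambda}\le1/4$. These can also be made equal with probability at least $3/4$. Once the model and state agree, keep the runs equal.

Each repetition thus produces a merger or a failure with conditional probability at least $1/2$. The probability that neither ever occurs is at most $T^{-20}$, and Lemma 7.1 bounds the probability of failure. ∎

For $n\ge2$, let $\mathcal D_n$ be the output law of a reset in block $n-1$ from state $0$ and gain $K^*_{\bar\Theta_{n-1}}$, conditioned on no failure. Define
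$$F_n=\mathbb E_{\hat\Theta\sim\mathcal D_n}F_{n,\hat\Theta},\qquad F_1=F_2.$$
These functions depend only on the sequence of systems. For $n\ge2$ they inherit (i)–(iii) of Lemma 5.2.

**Lemma 7.3.** *For each $n\geq2$ and $y$, there is a law $\mathcal O_n(y)$ on vectors of norm at most $g_{\max}+1$ whose mean is in $\partial F_n(y)$. Given any failure-free past, the answer of Algorithm 3 has law within $T^{-8}$ of $\mathcal O_n(y)$.*

*Proof.* By Lemma 7.2, we may draw the reset output from $\mathcal D_n$ at a cost of $T^{-17}$ in total variation. Fix this output. If $J(K)>6\nu$, then $\psi$ vanishes near $K$, so $g\in\partial F_{n,\hat\Theta}(y)$.

Otherwise, $\mathbb E[\bar c\mid s]$ is affine in $s$. Hence $\mathbb E\hat f=2\mathbb E[\bar c\mid s=1]-\mathbb E[\bar c\mid s=2]$ is its value at $s=0$. Call this value $\tilde f(K)$. The gradient in $K$ of the trajectory's log-density is $s^{-1}\sum\xi_tx_t^\top$. Differentiating the Gaussian integral, as in the likelihood-ratio method [14], gives
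$$\mathbb E\Big[\hat f\,s^{-1}\sum_t\xi_tx_t^\top\Big]=\nabla\tilde f(K).$$
The difference $\tilde f-f_n$ comes from the reset's final state and from disturbances before the midpoint of block $n-1$. By the tail bound in the proof of Lemma 5.1, it and its gradient are at most $\tilde O(1)e^{-L/\mathrm{poly}}$. So the unclipped answer has mean within $T^{-17}$ of some $g^*\in\partial F_n(y)$.

This answer has second moment $\tilde O(1)$, and has norm $\tilde O(1)$ unless a failure occurs. Take the latter bound as $g_{\max}$. By Cauchy–Schwarz, the clipped answer has mean $\bar g$ within $T^{-9}$ of $g^*$. Replace it, with probability $T^{-9}$, by $\bar g+T^9(g^*-\bar g)$. The resulting law has mean exactly $g^*$ and serves as $\mathcal O_n(y)$. ∎

### 7.3 Bounding the regret

We first analyze Algorithm 4 in the *ideal game*, where each answer is a fresh draw from $\mathcal O_n$. After rescaling, every $F_n$ is $1$-Lipschitz and $\mu$-strongly convex on a set of diameter at most $1$.

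Fix an interval $I$ of some level. Condition on the bits $\sigma$, the entire runs of all earlier levels, and this level's run before $I$. Earlier levels never depend on later ones, so this level's randomness in $I$ remains fresh.

Call a round of $I$ *live* if a request by this level would be served. The live rounds and the inputs $v_n$ are now fixed. Summing over live rounds, define
$$b_I=\sum F_n(v_n)-\min_{y\in\mathcal Y}\sum F_n(y),\qquad g_I=\sum\big[F_n(v_n)-F_n((1-\lambda_n)v_n+\lambda_ne_n)\big].$$
Thus $b_I$ is the regret of the input, and $g_I$ is the level's improvement on it. Let $c_I=m\mathbf 1\{Z\ge\Gamma_0\}$ be the credit earned. Put
$$\Omega=1+\tfrac4\mu\ln\tfrac1\omega,\qquad\Gamma=4(\Gamma_0+\Omega+19\ell/\mu).$$

**Lemma 7.4.** *Conditionally also on $m$:*

*(a) $\mathbb Eg_I\ge2\Gamma_0\mathbb Ec_I-1/N$;*

*(b) $b_I-\mathbb Eg_I\le\Gamma m$;*

*(c) if $b_I\ge\Gamma m$, then $\mathbb Ec_I\ge m/2$.*

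*Proof.* Let $\Delta_n=F_n(v_n)-F_n(e_n)$ and $\rho_n=\|v_n-e_n\|$. Set $h_n=0$ in rounds without a segment query. Write $\mathbb E_n$ for expectation given the rounds before $n$. Integrating the subgradient along the segment gives, in a live round,
$$2m\,\mathbb E_nh_n(\lambda)=\lambda\Delta_n+\tfrac\mu2\lambda(1-\lambda)\rho_n^2.\tag{3}$$
Strong convexity therefore gives $\mathbb Eg_I\ge2m\,\mathbb EZ$.

At a segment query, $|h_n'|\le\frac32\rho_n$ and $h_n''=-\mu\rho_n^2$, so $\exp(\mu h_n/4)$ is concave. Put $Z(\lambda)=\sum h_n(\lambda)$. Jensen's inequality and telescoping of the total weight give
$$Z\ge\tfrac4\mu\ln\big(1-2\omega+\omega e^{\mu Z(1/2)/4}+\omega e^{\mu Z(1)/4}\big)-3\omega.$$
The last term accounts for using $\lambda=0$, rather than the mean $3\omega/2$, at the first segment query. Consequently
$$Z\ge-\frac1{2N^2},\qquad Z\ge\max\{Z(\tfrac12),Z(1)\}-\Omega.\tag{4}$$
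The first inequality proves (a), since $m\le N$.

Let $y^*$ attain the minimum in $b_I$, and let $\mathcal R=\sum[F_n(e_n)-F_n(y^*)]$. Then $\sum\Delta_n=b_I-\mathcal R$. In rounds with a query of the first kind, set
$$Y_n=\langle\hat g,e_n-y^*\rangle-\tfrac\mu4\|e_n-y^*\|^2,$$
and otherwise set $Y_n=0$. At the $i$-th such query, the projected gradient inequality gives
$$Y_n\le\tfrac\mu4\big((i-1)\|e_n-y^*\|^2-i\|e_{n+1}-y^*\|^2\big)+\tfrac1{\mu i}.$$
So $\sum Y_n\le\ell/\mu$. In addition,
$$2m\,\mathbb E_nY_n\ge F_n(e_n)-F_n(y^*)+\tfrac\mu4\|e_n-y^*\|^2,\qquad2m\,\mathbb E_nY_n^2\le2\|e_n-y^*\|^2.$$
Hence $\mathbb E\mathcal R\le2m\ell/\mu$. Equations (3) and (4), with $\lambda=1$, now give (b).

For (c), we use $e^{-x}\le1-x+x^2$ for $|x|\le1$. With Markov's inequality, it shows that any adapted sequence with $|U_n|\le2$ satisfies
$$\sum U_n\ge\sum\big(\mathbb E_nU_n-\tfrac\mu8\mathbb E_nU_n^2\big)-12/\mu$$
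with probability at least $3/4$. Taking $U_n=Y_n$ gives $\mathcal R\le2m(\ell+12)/\mu$. Taking $U_n=h_n(\frac12)$, for which $|U_n|\le\rho_n$, gives $Z(\frac12)\ge(b_I-\mathcal R)/(4m)-12/\mu$. With probability at least $1/2$ both hold, and then
$$Z\ge b_I/(4m)-19\ell/\mu-\Omega\ge\Gamma_0.\qquad∎$$

**Lemma 7.5.** *Let $N_{\rm req}$ be the total number of requests in the ideal game. For every fixed sequence $y_n^\circ\in\mathcal Y$ with $S$ pieces,*
$$\mathbb E\Big[\sum_n\big(F_n(y_n)-F_n(y_n^\circ)\big)+\Phi N_{\rm req}\Big]\le O\big(\Gamma\ell^{3/2}\sqrt{SN}\big).$$

*Proof.* Write $W_I,\bar m_I$ for the values at the start of $I$. An account is at most $2N$ when it first reaches $N$, and afterwards grows by at most $1$ per interval. So $W\le3N$ and $\bar m_I\le4N/W_I$. Since $c_I\le2W_I$, we get $c_I\bar m_I\le8N\ln(1+c_I/W_I)$. Telescoping within each level yields
$$\sum_Ic_I^2\le\sum_Ic_I\bar m_I\le\Xi:=8\ell N\ln(3\sqrt N).\tag{5}$$
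The conditional mean of $1/m$ is at most $\ell/\bar m_I\le\ell W_I/N$, and accounts only grow. Hence
$$\mathbb EN_{\rm req}\le\ell\Big(\ell\sqrt N+\sum_I\mathbb Ec_I\Big).\tag{6}$$

Let $r_n=F_n(y_n)-F_n(y_n^\circ)$, so $|r_n|\le1$. For $n\geq2$, the variable $r_n\mathbf 1\{\text{no request in round }n-1\}$ does not depend on $\sigma_{n-1}$ or $\sigma_n$. Therefore
$$\mathbb E\sum_nr_n\le4\,\mathbb E\sum_{n\text{ open}}r_n+5\,\mathbb EN_{\rm req}+1.$$

The intervals form a tree. Let $\mathcal T$ consist of the root and the children of all intervals on which $y^\circ$ is not constant. Then $|\mathcal T|\le2S\ell$. The leaves $\mathcal L$ of $\mathcal T$ partition the rounds, and $y^\circ$ is constant on each. The intervals outside $\mathcal T$ are exactly the proper descendants of these leaves.

Telescope across the levels below each leaf. Open and live rounds differ only where there is a request, so
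$$\sum_{n\text{ open}}r_n\le\sum_{I\in\mathcal L}(b_I-g_I)-\sum_{I\notin\mathcal T}g_I+\ell N_{\rm req}.$$
Now apply Lemma 7.4(a), inequality (6), and $8\Gamma_0=\ell(\Phi+5+4\ell)$. The credits outside $\mathcal T$ cancel. The quantity in the lemma is then at most
$$4\sum_{I\in\mathcal L}\mathbb E(b_I-g_I)+8\Gamma_0\sum_{I\in\mathcal T}\mathbb Ec_I+8\Gamma_0\ell\sqrt N+4\ell+1.$$

By (5) and Cauchy–Schwarz, the second sum is at most $\sqrt{|\mathcal T|\Xi}$. For the first sum, let $a_I=\min\{\lfloor b_I^+/\Gamma\rfloor,\bar m_I\}$, and average Lemma 7.4 over $m$. Parts (a) and (b) bound the conditional mean of $b_I-g_I$ by $\Gamma(a_I+2)$. Part (c) bounds the conditional mean of $c_I\bar m_I$ below by $\sum_{m\le a_I}m/2\ge a_I^2/4$.

Thus (5) gives $\sum_I\mathbb Ea_I^2\le4\Xi$, and the first sum is at most $2\Gamma(\sqrt{|\mathcal T|\Xi}+|\mathcal T|)$. ∎

**Proof of the Main Theorem.** The output $y_n$ changes only after a served request or at the end of the interval that made it. So at most $2+5N_{\rm req}$ blocks are not quiet. On $\mathcal E$, each costs $\tilde O(1)$.

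Consider a quiet block $n$. Condition on the internal randomness of Algorithm 4, on block $n$'s coin, and on a failure-free history up to the midpoint of block $n-1$. These determine $y_n$ and the types of blocks $n-1$ and $n$. Later disturbances remain independent. We bound the expectation of $\mathbf 1_{\mathcal E}$ times the cost of block $n$.

- *Fallback block.* The reset costs at most $\mathrm{poly}\cdot H\log^2T\le L\eta/8$. Condition further on a failure-free reset. The noiseless term in (1) is at most $L\eta/8$, and Lemma 5.1 gives $f_n(K^*_{\hat\Theta})\le J_n^*+4\Lambda\epsilon\le J_n^*+\eta/4$. The total is at most $L(J_n^*+\eta/2)$.
- *Plain block after a plain block.* The gain is unchanged, so (1) and Lemma 5.1(a) give at most $Lf_n(K_n)+1/T$.
- *Plain block after a fallback block.* Applying (1) at the start of the block gives at most $Lf_n(K_n)+L\eta/2$. Charge the extra $L\eta/2$ to the preceding block.

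A quiet fallback block is now charged at most $L(J_n^*+\eta)$. If $K_n$ passes the test in Algorithm 1, then $J_n(K_n)\le4\nu$. Averaging over the coin, Lemma 5.2(ii) bounds the charge by $LF_n(y_n)+1/T$. If $K_n$ fails the test, then $J_n(K_n)>2\nu$, and Lemma 5.2(iii) gives the same bound. Since $F_n\ge0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tc(x_t,u_t)\Big]\le L\,\mathbb E\sum_nF_n(y_n)+\tilde O(1)\,(1+\mathbb EN_{\rm req}).\tag{7}$$

By Lemmas 7.1 and 7.3, the real and ideal runs of Algorithm 4 can be coupled to agree outside probability $T^{-6}$. The random quantities on the right of (7) are always $\tilde O(T)$, so passing to the ideal game changes (7) by $O(1)$. The same is true of replacing the left side by the expectation conditional on $\mathcal E$.

Choose $\Phi=\tilde O(1)$ to cover the rescaled price of a request in (7). Let $K_{(n)}$ be any fixed sequence with $S$ pieces and $J_n(K_{(n)})\le\nu$. Apply Lemma 7.5 to $y_n^\circ=(K_{(n)},\|K_{(n)}\|^2)$, and use the equality in Lemma 5.2(ii). This gives
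$$\mathbb E\Big[\sum_tc(x_t,u_t)\,\Big|\,\mathcal E\Big]\le L\sum_{n\ge2}f_n(K_{(n)})+\tilde O(\sqrt{ST}).\tag{8}$$

Finally, let $K_{(n)}$ be the comparator's first gain in block $n$. If the comparator is constant on blocks $n-1,n$, then by (1) its expected cost in block $n$ is at least $Lf_n(K_{(n)})$. There are at most $2S$ other blocks. Each contributes $\tilde O(1)$ to (8), and $S\le\sqrt{ST}$. ∎

**Proof of the Corollary.** We may assume $0<\mathcal P\le T$, since the other cases follow from the theorem. Take $K_{(n)}$ as above, and let $\mathcal P_n$ be the comparator's path length over blocks $n-1,n$.

The comparator's expected cost in block $n$ is at least $Lf_n(K_{(n)})-\tilde O(\mathcal P_n)$. For $\mathcal P_n\le1/(2\Lambda)$, this follows from Lemma 5.1(b), after setting the state at the midpoint of block $n-1$ to zero. For larger $\mathcal P_n$, it follows from $f_n(K_{(n)})\le\mathrm{poly}$.

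Round all the $K_{(n)}$ to one uniformly shifted grid of spacing $\theta=(\mathcal P/T)^{1/5}/\mathrm{poly}$. The rounded gains have cost at most $\nu$ on $\bar\Theta_n$. They have at most $1+\sqrt{dk}\,\mathcal P/\theta$ pieces in expectation. Each rounding error has mean zero, so by Lemma 5.1(b,c) it raises $f_n$ by at most $\mathrm{poly}\cdot\theta^2$ in expectation. Averaging (8) over the shift gives
$$\mathrm{Reg}\le\tilde O\big(\sqrt T+\sqrt{T\mathcal P/\theta}+T\theta^2+\mathcal P\big)=\tilde O\big(\sqrt T+\mathcal P^{2/5}T^{3/5}\big).\qquad∎$$

## 8 Conclusion

Below a speed limit of order $1/\log^4T$, the regret of time-varying online LQR can be bounded by the comparator's motion alone, efficiently and without knowing that motion. The logarithms in the limit come from estimating with high probability and from making a reset forget its past. We have not shown that they are necessary. It remains open whether a speed limit independent of $T$ suffices, and whether a recovery procedure can remove the conditioning on $\mathcal E$.

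## References

[1] Y. Zhang. A gradient-based policy update for time-varying online LQR. Preprint.

[2] A. Cohen, T. Koren, Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. ICML, 2019.

[3] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.

[4] M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

[5] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.

[6] A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, K. Talwar. Online linear quadratic control. ICML, 2018.

[7] Y. Luo, V. Gupta, M. Kolar. Dynamic regret minimization for control of non-stationary linear dynamical systems. arXiv:2111.03772.

[8] E. Minasyan, P. Gradu, M. Simchowitz, E. Hazan. Online control of unknown time-varying dynamical systems. arXiv:2202.07890.

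[9] G. Neu, N. Zhivotovskiy. Fast rates for online prediction with abstention. arXiv:2001.10623.

[10] A. Bhaskara, A. Cutkosky, R. Kumar, M. Purohit. Logarithmic regret from sublinear hints. arXiv:2111.05257.

[11] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

[12] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[13] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968.

[14] R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.
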